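\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\gl}{\mathfrak{g}}
\newcommand{\kl}{\mathfrak{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ric}{Ric}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
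\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Ergodic Eigenproblems on Symmetric Cones:\\ Rigidity and Generic Primitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ergodic equation of a zero-sum game with finitely many states is an eigenproblem for an order-preserving homogeneous map of the orthant. Changing the payments state by state composes this map with an automorphism of the cone. We study such perturbations $gf$ on irreducible symmetric cones of rank at least three, for instance positive definite matrices of size $n\geq3$, with $g$ in the identity component of the automorphism group. We characterize the order-preserving homogeneous maps $f$ for which every $gf$ has an interior eigenvector. We then show that, unless $f$ is a linear automorphism, almost every $gf$ that has an interior eigenvector has only one up to scaling, and all its normalized orbits converge geometrically. If such an $f$ is convex, the eigenvector also exists for almost every $g$. No smoothness or irreducibility of $f$ is assumed. Generic convergence fails on every reducible symmetric cone and on every Lorentz cone. The proof rests on a rigidity theorem for the cones considered: if the derivative of $f$ is an automorphism on a set of positive measure, then $f$ is an automorphism.
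\end{abstract}

\section{INTRODUCTION}

Let $\Omega$ be the interior of a closed convex pointed cone in finite dimension, and let $f:\Omega\to\Omega$ be order-preserving and homogeneous of degree one. Nonlinear Perron--Frobenius theory~\cite{LN12} deals with the equation
\begin{equation}\label{eq:eigen}
f(x)=\lambda x,\qquad \lambda>0,\quad x\in\Omega .
\end{equation}
On the orthant, $\log\circ f\circ\exp$ is the Shapley operator of a zero-sum game, $\log\lambda$ is the mean payoff and $\log x$ is a bias. A state-dependent change of the payments replaces $f$ by $gf$, with $g$ a positive diagonal matrix. On positive definite matrices, \eqref{eq:eigen} covers quantum channels, homogeneous Riccati maps and operator scaling, and the corresponding perturbations are the congruences $X\mapsto Af(X)A^*$.

One would first like to know when eigenvectors survive all perturbations. On the orthant, Gaubert and Gunawardena~\cite{GG04} showed that it suffices that certain invariant sets, the slice spaces, be bounded. Hochart~\cite{Hoc16,Hoc19} proved the converse by means of accretive operators; see also~\cite{Lin21}. Akian, Gaubert and Hochart~\cite{AGH20} expressed the condition as the absence of disjoint dominions of the two players.

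One would also like to know whether the eigenvector is unique and whether iterating $f$ finds it. For ergodic games, uniqueness is generic~\cite{AGH18,Hoc16}. Convergence is not, since a cyclic permutation of the states remains periodic whatever the payments. The classical convergence theorems therefore assume a contraction or primitivity property of the map or of its derivative at the eigenvector~\cite{Nus88,AGN16}. The accretive method does not extend directly to matrices, because it treats the perturbations as translations of a normed space.

Here we answer both questions on irreducible symmetric cones of rank at least three. We begin with a rigidity result (Theorem~\ref{thm:rigidity}): either $f$ is a linear automorphism, or its derivative is almost nowhere an automorphism. Homogeneous order isomorphisms are known to be linear~\cite{NS77}, but we assume no injectivity, and the hypothesis bears only on a set of positive measure. The reason for this rigidity is that, from rank three on, monotonicity and homogeneity yield a uniformly elliptic equation. Next, we characterize the boundedness of the slice spaces on an arbitrary finite-dimensional cone (Theorem~\ref{thm:slices}), and we prove a generic spectral gap for positive linear maps (Proposition~\ref{prop:gap}).

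From these we obtain a rank criterion for ergodicity (Theorem~\ref{thm:ergodic}) and the main result (Theorem~\ref{thm:main}): if $f$ is not an automorphism, then for almost every $g$ the mere existence of an eigenvector of $gf$ implies its uniqueness and the geometric convergence of the power method. For convex maps, which are the analogue of one-player games, existence is generic too (Theorem~\ref{thm:convex}). The rate of convergence depends on $f$ and $g$, and we give no uniform bound on it.

\section{ORDER-PRESERVING MAPS ON SYMMETRIC CONES}

\subsection{Definitions}

Let $V_+$ be a closed convex pointed cone with nonempty interior $\Omega$ in a real space $V$ of dimension $N$. We write $x\leq y$ if $y-x\in V_+$. A linear map is \emph{positive} if it preserves $V_+$. We denote by $\F$ the set of order-preserving maps $f:\Omega\to\Omega$ such that $f(tx)=tf(x)$ for $t>0$. Eigenvectors of such maps are always taken in $\Omega$.

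For $x\in V_+$ and $y\in\Omega$, let $\M(x/y)=\min\{t\geq0\mid x\leq ty\}$. Hilbert's metric on the rays of $\Omega$ is $d(x,y)=\log(\M(x/y)\M(y/x))$. Its balls are convex and straight segments are geodesics. Every $f\in\F$ satisfies $\M(f(x)/f(y))\leq\M(x/y)$, so it is nonexpansive for $d$ and locally Lipschitz~\cite{LN12}. At each point of differentiability, $Df(x)$ is positive and Euler's identity $Df(x)x=f(x)$ holds.

Except in Section~III-A and Remark~\ref{rem:sharp}, $V$ is a \emph{simple Euclidean Jordan algebra of rank $n\geq3$} and $V_+$ is its cone of squares. Thus $V$ consists of the real, complex or quaternionic Hermitian $n\times n$ matrices, or is the Albert algebra. We write $e$ for the unit, $\ip{x}{y}=\tr(x\circ y)$, $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. In the three matrix families, $x\circ y=(xy+yx)/2$, $P(x)y=xyx$, and idempotents are orthogonal projections. The trace of a linear map of $V$ is denoted by $\Tr$, and its symmetric part by $\sym$. We use the following standard facts~\cite{FK94}.

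\begin{itemize}
\item Each $x$ can be written $\sum_i\xi_ie_i$ in some \emph{frame}, that is, a list of $n$ orthogonal primitive idempotents. Its support $\supp x$ is the sum of the $e_i$ with $\xi_i\neq0$, and $\rk x$ is their number. Two elements of $V_+$ generate the same face exactly when they have the same support. For an idempotent $u$, the positive map $P(u)$ is the orthogonal projection onto the subalgebra $V(u)$ spanned by the face of $u$.
\item A frame gives an orthogonal decomposition $V=\bigoplus_i\R e_i\oplus\bigoplus_{i<j}V_{ij}$ with $V_{ij}\neq0$. If $w\in V_{ij}$ has norm one, then $(e_i+e_j)/2\pm w/\sqrt2$ are orthogonal idempotents.
\item Let $\Aut(\Omega)$ be the group of linear automorphisms of $\Omega$, $G$ its identity component, and $K$ the stabilizer of $e$ in $G$. For $x\in\Omega$, the map $P(x^{1/2})$ is in $G$ and sends $e$ to $x$. The group $K$ is compact and connected, consists of orthogonal algebra automorphisms, and acts transitively on ordered frames. The Lie algebras satisfy $\gl=\kl\oplus L(V)$; in particular $I\in\gl$.
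\item Inversion reverses the order on $\Omega$. Every $g\in G$ preserves the rank and satisfies $(gx)^{-1}=(g^*)^{-1}x^{-1}$.
\item The Riemannian metric $\ip{P(x)^{-1}\,\cdot}{\cdot}$ is $G$-invariant. It makes $\Omega$ the product of a line and of the irreducible symmetric space $\Omega_1=\{\det=1\}$, which is an Einstein manifold. The covariant derivative of a vector field $v$ at $e$ is $Dv(e)-L(v(e))$.
\end{itemize}

By~\cite{SV70}, $\exp(tZ)$ is positive for all $t\geq0$ if, and only if, $\ip{Zp}{q}\geq0$ for all orthogonal $p,q\in V_+$. Hence $Z\in\gl$ if, and only if, $\ip{Zp}{q}=0$ for all orthogonal primitive idempotents $p,q$.

Finally, a positive map with $\Psi e=e$ satisfies Kadison's inequality
\begin{equation}\label{eq:kadison}
\Psi(x^2)\geq(\Psi x)^2 .
\end{equation}
Indeed, for $x=\sum_i\xi_ie_i$, the difference equals $\sum_iP(\xi_ie-\Psi x)\Psi e_i$.

\subsection{Rigidity}

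\begin{theorem}\label{thm:rigidity}
Let $\Omega$ be an irreducible symmetric cone of rank $n\geq3$ and let $f\in\F$. If $Df(x)\in\Aut(\Omega)$ for all $x$ in a set of positive Lebesgue measure, then $f\in\Aut(\Omega)$.
\end{theorem}

In this subsection, $C$ denotes constants that depend only on $V$, and $\delta(Z)=\dist(Z,\gl)$. The assumption $n\geq3$ enters only through the next lemma.

\begin{lemma}\label{lem:elliptic}
Let $Z$ be a positive linear map. Put
\[
Z_0=Z-L(Ze),\qquad \mu(Z)=-\Tr Z_0,\qquad S(Z)=\mu(Z)I+\sym Z_0 .
\]
Then $C^{-1}\delta(Z)\leq\mu(Z)\leq C\delta(Z)$, and all the eigenvalues of $S(Z)$ lie in $[\mu(Z)/6,\,C\mu(Z)]$.
\end{lemma}

\begin{proof}
For orthogonal $p,q\in V_+$ we have $\ip{Z_0p}{q}=\ip{Zp}{q}\geq0$. Fix a frame and let $z_{ij}=\ip{Z_0e_j}{e_i}$. Then $z_{ij}\geq0$ for $i\neq j$, and $\sum_jz_{ij}=0$ because $Z_0e=0$. Put $s=\sum_{i\neq j}z_{ij}=-\sum_iz_{ii}$.

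Take a unit vector $w\in V_{ij}$ and $p_\pm=(e_i+e_j)/2\pm w/\sqrt2$. The inequality $\ip{Z_0p_+}{p_-}+\ip{Z_0p_-}{p_+}\geq0$ reads
\[
-\ip{Z_0w}{w}\geq-\tfrac12\ip{Z_0(e_i+e_j)}{e_i+e_j}
=\tfrac12\sum_{l\neq i,j}(z_{il}+z_{jl})\geq0 .
\]
Summing over orthonormal bases of the spaces $V_{ij}$ gives
\begin{equation}\label{eq:trace}
\mu(Z)\geq s+\tfrac{n-2}{2}\,s\geq\tfrac32\,s .
\end{equation}

So $\mu(Z)$ dominates the supremum of $|\ip{Zp}{q}|$ over orthogonal primitive idempotents. This supremum is a seminorm with kernel $\gl$, whence $\delta(Z)\leq C\mu(Z)$. The expressions $\mu(Z)$ and $\sym Z_0$ are linear in $Z$ and vanish on $\gl$, so they are bounded by $C\delta(Z)$. This proves the upper bounds.

Given $\xi\in V$, choose the frame so that $\xi=\sum_i\xi_ie_i$. Since $\xi_i(\xi_i-\xi_j)\leq\frac54\xi_i^2+\xi_j^2$, we get from~\eqref{eq:trace}
\[
-\ip{Z_0\xi}{\xi}=\sum_{i\neq j}z_{ij}\,\xi_i(\xi_i-\xi_j)\leq\tfrac54\,s\,|\xi|^2\leq\tfrac56\,\mu(Z)|\xi|^2 .\qedhere
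\]
\end{proof}

Let $B_r$ be the Euclidean ball of center $e$ and radius $r$. The first two estimates below are of the type found by Bauman~\cite{Bau84} and by Fabes and Stroock~\cite{FS84} for nonnegative solutions of adjoint elliptic equations. The use of optimal transport in the proof follows Serre~\cite{Ser18}.

\begin{lemma}\label{lem:weight}
There are $r_0\in(0,1/8]$ and $\eta\in(0,1/2]$, depending only on $V$, such that for all $f\in\F$ and $r\leq r_0$ the function $m=\delta(Df)$ has the following properties:
\begin{enumerate}
\item $\int_{B_{2r}}m\leq C\int_{B_r}m$;
\item $\int_{B_r}m\leq2\int_{B_r\setminus E}m$ for every measurable $E\subset B_r$ with $|E|\leq\eta|B_r|$;
\item $\int_{B_r}|Df-\ell|\leq C\int_{B_r}m$ for some $\ell\in\gl$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An elliptic equation.} View $f$ as a locally Lipschitz vector field on the Riemannian manifold $\Omega$, and set $\mu=-\dv f$ and $S=\mu I+\sym\nabla f$. If $f$ is differentiable at $e$, Euler's identity gives $\nabla f(e)=Z_0$ with $Z=Df(e)$. At a point $x=ge$, the same applies to the pulled-back field $g^{-1}fg\in\F$. By Lemma~\ref{lem:elliptic}, the eigenvalues of $S$ lie in $[\mu/6,C\mu]$ almost everywhere. Conjugation by $G$ preserves $\gl$, so $C^{-1}m\leq\mu\leq Cm$ on $B_{1/2}$. Moreover $\nabla_\nu f=0$, where $\nu(x)=x/\sqrt n$ is the parallel unit field along the rays.

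Let $\psi$ be smooth with compact support and let $w=\nabla\psi$. Integrating the commutation identity
\[
\dv(\nabla_fw)=\Tr(\nabla w\,\nabla f)+\nabla_f(\dv w)+\Ric(f,w)
\]
against the Riemannian volume gives $\int\Tr(S\nabla^2\psi)=-\int\Ric(f,w)$. Since $\Omega_1$ is Einstein, there is a constant $\kappa$ such that
\[
\Ric(f,w)=-\kappa\,(\nabla_f\psi-f_\nu\nabla_\nu\psi),
\]
where $f_\nu$ is the component of $f$ along $\nu$. The last term integrates to zero, because $\dv\nu=0$ and $\nabla_\nu f_\nu=0$. Hence $\int\Tr(S\nabla^2\psi)=\kappa\int\mu\psi$. In linear coordinates this becomes
\begin{equation}\label{eq:adjoint}
\int(\mathcal L\psi)\,m\,dx=0\quad\text{for }\psi\in C^2_c(B_{1/2}),\qquad
\mathcal L\psi=\Tr(HD^2\psi)+h\cdot D\psi+h_0\psi ,
\end{equation}
where $H,h,h_0$ are measurable and bounded by $C$, and the symmetric matrix $H$ has eigenvalues at least $C^{-1}$.

\emph{Proof of (i).} In the variable $y=(x-e)/r$, with $r\leq1/8$, equation~\eqref{eq:adjoint} holds on $\{|y|<4\}$ with the same bounds. For $\psi=(9-|y|^2)_+^k$ and $k\geq3$,
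\[
\mathcal L\psi\geq(9-|y|^2)_+^{k-2}\big(C^{-1}k(k-1)|y|^2-Ck\big).
\]
For a large fixed $k$, this is nonnegative when $|y|\geq1$, at least $1$ when $1\leq|y|\leq2$, and bounded below when $|y|\leq1$. Thus~\eqref{eq:adjoint} gives (i).

\emph{Proof of (ii).} Keep the variable $y$, and let $E$ be a subset of positive measure of the unit ball. By the theorems of Brenier and McCann~\cite{McC97}, there is a convex function $\varphi$ whose gradient carries the Lebesgue measure on $E$ to that on the centered ball of equal volume, and whose pointwise Hessian has determinant $1$ almost everywhere on $E$. We may take $\varphi$ finite on $\R^N$, with $\varphi(0)=0$ and Lipschitz constant $C|E|^{1/N}$. The arithmetic-geometric mean inequality gives $\Delta\varphi\geq\mathbf 1_E$ in the sense of distributions.

Test~\eqref{eq:adjoint} with $\chi\varphi_\varepsilon$, where $\varphi_\varepsilon$ is a mollification of $\varphi$ and $\chi\geq0$ is a cutoff equal to $1$ on $\{|y|\leq1\}$ and supported in $\{|y|<2\}$. By convexity, $\Tr(HD^2\varphi_\varepsilon)\geq C^{-1}\Delta\varphi_\varepsilon$. All the terms without second derivatives of $\varphi_\varepsilon$ are bounded by $C|E|^{1/N}$. Letting $\varepsilon\to0$, using (i) and returning to the variable $x$, we obtain
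\begin{equation}\label{eq:Ainfty}
\int_Em\leq C\Big(\frac{|E|}{|B_r|}\Big)^{1/N}\int_{B_r}m ,
\end{equation}
which implies (ii).

\emph{Proof of (iii).} Fix $p\in(1,N/(N-1))$, and let $\|\cdot\|_p$ refer to the normalized measure on $B_r$. Applied to the sets $\{m>t\}$, \eqref{eq:Ainfty} bounds $m$ in weak $L^{N/(N-1)}$. Hence $\|m\|_p\leq C\|m\|_1$.

Choose $\ell\in\kl\oplus L(V)$ so that $v=f-\ell$ has mean zero on $B_r$ and the mean $\overline{Dv}$ is orthogonal to $\kl$. Since $\kl=\{Z\in\gl\mid Ze=0\}$, Euler's identity gives
\[
\dist(Dv,\kl)\leq C\,(m+|Dv\,e|)\leq C\,(m+|v|+r|Dv|)\quad\text{on }B_r .
\]
The inequalities of Poincar\'e and Korn~\cite{AD17} state that $\|v\|_p\leq Cr\|Dv\|_p$ and $\|Dv-\overline{Dv}\|_p\leq C\|\sym Dv\|_p$. The elements of $\kl$ are skew-symmetric, so both $\|\sym Dv\|_p$ and $|\overline{Dv}|$ are at most $\|\dist(Dv,\kl)\|_p$. Therefore $\|Dv\|_p\leq C\|m\|_1+Cr\|Dv\|_p$, and (iii) follows for $r_0$ small enough.
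\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Let $W=\{x\mid Df(x)\in\Aut(\Omega)\}$. Choose a density point of $W$, in $W$, that is also a Lebesgue point of $Df$. After composing $f$ with automorphisms on both sides, we may assume that this point is $e$ and that $Df(e)=I$. Fix $r\leq r_0$ such that $|B_r\setminus W|\leq\frac\eta2|B_r|$ and such that $\varepsilon=\|Df-I\|_1$ is smaller than a constant depending only on $V$. The norm is again normalized on $B_r$.

By Markov's inequality, outside a set of measure at most $\eta|B_r|$ we have $Df\in\Aut(\Omega)$ and $|Df-I|\leq2\varepsilon/\eta$. The affine tangent space of $\Aut(\Omega)$ at $I$ is $I+\gl=\gl$, so $m\leq C\varepsilon^2$ at these points. Parts (ii) and (iii) of Lemma~\ref{lem:weight} now give $\|Df-\ell\|_1\leq C\varepsilon^2$ for some $\ell$.

As $W$ fills half of $B_r$, some value $A_0\in\Aut(\Omega)$ of $Df$ is within $C\varepsilon^2$ of $\ell$. For small $\varepsilon$ it follows that
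\[
|A_0-I|\leq2\varepsilon,\qquad\|D(A_0^{-1}f)-I\|_1\leq C\varepsilon^2\leq\varepsilon/2 .
\]
The map $A_0^{-1}f$ belongs to $\F$ and has the same set $W$, so we can repeat the argument on the same ball. The products $A_0A_1\cdots A_j$ converge to some $A\in\Aut(\Omega)$, and $Df=A$ almost everywhere on $B_r$. By Euler's identity, $f=A$ on $B_r$.

Replace $f$ by $A^{-1}f$, and let $U\neq\emptyset$ be the interior of its set of fixed points. If $ge\in U$ with $g\in G$, the function $m$ attached to $g^{-1}fg$ vanishes near $e$. By (i), it vanishes almost everywhere on $B_{r_0}$. By (iii), $g^{-1}fg$ has a constant derivative on $B_{r_0}$, so it is the identity there. Thus $gB_{r_0}\subset U$. In other words, $U$ contains a Riemannian ball of fixed radius around each of its points, and $U=\Omega$.
\end{proof}

All the eigenvectors of a map $f\in\F$ share the same eigenvalue $\lambda$, and $Df=\lambda I$ at almost every one of them. This gives the following.

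\begin{corollary}
On an irreducible symmetric cone of rank $n\geq3$, the eigenvectors of $f\in\F$ form a Lebesgue-null set, unless $f$ is a multiple of the identity.
\end{corollary}

\section{EIGENPROBLEMS UNDER PERTURBATION}

\subsection{Persistence of Eigenvectors}

In this subsection, $V_+$ is any closed convex pointed cone with nonempty interior in finite dimension, $V_+^*$ is its dual cone and $e$ is any point of $\Omega$. The \emph{slice spaces} of $f\in\F$ are the invariant sets
\[
\mathcal S_\alpha^\beta(f)=\{x\in\Omega\mid\alpha x\leq f(x)\leq\beta x\},\qquad\alpha,\beta>0 .
\]
Boundedness refers to Hilbert's metric. Recall that $f$ has an eigenvector as soon as one orbit is bounded~\cite{Nus88,LN12}. Indeed, for large $R$ the rays $x$ with $\limsup_jd(x,f^j(e))\leq R$ then form a nonempty compact convex invariant set, to which Brouwer's theorem applies.

The next notion plays the role of the disjoint dominions of~\cite{AGH20}.

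\begin{definition}
An \emph{obstruction} for $f$ is a pair of nonzero vectors $p\in V_+$, $q\in V_+^*$ with $\ip{p}{q}=0$ such that, for some $c>0$ and all $x\in\Omega$,
\begin{equation}\label{eq:obstruction}
\M(p/f(x))\leq c\,\M(p/x),\qquad\ip{f(x)}{q}\leq c\,\ip{x}{q} .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:slices}
For $f\in\F$ on any such cone, the following are equivalent:
\begin{enumerate}
\item all the slice spaces of $f$ are bounded;
\item every $f'\in\F$ such that $f\leq f'\leq Cf$ for some $C$ has an eigenvector;
\item $f$ has no obstruction.
\end{enumerate}
\end{theorem}

The last implication below is a horofunction argument in the manner of~\cite{GV12,LLNW18}.

\begin{proof}
(i)$\Rightarrow$(ii). Each orbit of $f'$ lies in a slice space of $f'$, hence in a slice space of $f$.

(ii)$\Rightarrow$(iii). Given an obstruction, take $t>c^2$ and put $f'(x)=f(x)+t\,p/\M(p/f(x))$. Then $f'\in\F$ and $f\leq f'\leq(1+t)f$. Moreover,
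\[
\ip{f'(x)}{q}\leq c\ip{x}{q},\qquad\M(p/f'(x))\leq\frac{c}{1+t}\,\M(p/x).
\]
An eigenvalue of $f'$ would satisfy $(1+t)/c\leq\lambda\leq c$, which is impossible.

(iii)$\Rightarrow$(i). Suppose that $x_j\in\mathcal S_\alpha^\beta(f)$ and $d(x_j,e)\to\infty$. For all $x\in\Omega$,
\begin{equation}\label{eq:julia}
\M(x_j/f(x))\leq\alpha^{-1}\M(x_j/x),\qquad\M(f(x)/x_j)\leq\beta\,\M(x/x_j).
\end{equation}
Along a subsequence, $p_j=x_j/\M(x_j/e)$ tends to a vector $p\neq0$, which satisfies the first inequality of~\eqref{eq:obstruction}.

On $V_+$, the function $\M(\cdot/x_j)/\M(e/x_j)$ is the support function of the compact convex set $Q_j=\{q\in V_+^*\mid\ip{x_j}{q}\leq1/\M(e/x_j)\}$, and it takes the value $1$ at $e$. So we may assume that $Q_j$ converges to a compact convex set $Q\subset V_+^*$. Its support function $h$ satisfies $h(e)=1$, $h(p)=\lim\exp(-d(x_j,e))=0$ and, by~\eqref{eq:julia}, $h\circ f\leq\beta h$.

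Pick $q$ in the relative interior of $Q$. For small $\theta>0$ we have $q-\theta Q\subset(1-\theta)Q\subset V_+^*$. Hence $\theta h\leq\ip{\cdot}{q}\leq h$ on $V_+$, and $(p,q)$ is an obstruction.
\end{proof}

\subsection{Generic Spectral Gap of Positive Linear Maps}

We return to a simple Euclidean Jordan algebra.

\begin{proposition}\label{prop:gap}
Let $\Psi$ be a positive linear map with $\Psi e=e$ and $\Psi\notin\Aut(\Omega)$. For Haar-almost every $k\in K$, the map induced by $k\Psi$ on $V/\R e$ has spectral radius less than one.
\end{proposition}

The first step of the proof adapts the description of the peripheral spectrum due to Evans and H{\o}egh-Krohn~\cite{EH78}. The \emph{peripheral space} of a power-bounded linear map is its real spectral subspace for the eigenvalues of modulus one. It consists of the recurrent vectors. Subalgebras of $V$ need not contain $e$; each has its own unit and is spanned by its idempotents.

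\begin{proof}
Let $\Phi=\Psi^*$, which is positive and preserves $\tr$. For a subalgebra $Y'$, let $\sigma(Y')$ be the span of the elements $\supp\Phi a'$, where $a'$ ranges over the idempotents of $Y'$. Let $\mathcal Z$ be the set of subalgebras $Y'$ of dimension at least two whose unit $u'$ satisfies $\ip{\Phi a'}{\Phi(u'-a')}=0$ for every idempotent $a'\in Y'$.

\emph{Step 1: if the conclusion fails for $k$, then $kY'=\sigma(Y')$ for some $Y'\in\mathcal Z$.}
The map $\Lambda=k\Psi$ is positive and unital, hence power-bounded, and its peripheral space has dimension at least two. Let $\rho$ be the Ces\`aro limit of $(\Lambda^*)^je$, and let $u=\supp\rho$. As $\Lambda^*\rho=\rho$, the map $\Lambda^*$ preserves $V(u)$, and so $\Lambda(e-u)\leq e-u$. The sequence $\ip{(\Lambda^*)^je}{e-u}$ is thus nonincreasing. Its Ces\`aro limit is zero, so it tends to zero. If $-e\leq x\leq e$, the iterates $(\Lambda^*)^jx$ lie between $\pm(\Lambda^*)^je$. It follows that the recurrent vectors of $\Lambda^*$ belong to $V(u)$.

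The adjoint of $\Lambda^*|_{V(u)}$ is $\Lambda_u=P(u)\Lambda|_{V(u)}$, a positive map of $V(u)$ fixing $u$. Its peripheral space $Y$ therefore has dimension at least two. For $x\in Y$, the sequence $\ip{\rho}{(\Lambda_u^jx)^2}$ is nonincreasing by~\eqref{eq:kadison}, and it is constant by recurrence. Since $\rho$ has full support in $V(u)$, equality holds in~\eqref{eq:kadison} at each step, so $\Lambda_u^j(x^2)=(\Lambda_u^jx)^2$. Hence $x^2$ is recurrent. This shows that $Y$ is a subalgebra with unit $u$, on which $\Lambda_u$ acts as an automorphism.

Put $Y'=k^{-1}Y$ and $u'=k^{-1}u$. The idempotents of $Y'$ are the elements $a'=k^{-1}\Lambda_ua$ with $a$ an idempotent of $Y$. The vector $\Phi a'=\Lambda^*\Lambda_ua$ lies in $V(u)\cap V_+$, and
\[
\ip{\Phi a'}{u-a}=\ip{\Lambda_ua}{u-\Lambda_ua}=0 .
\]
So $\supp\Phi a'\leq a$, and likewise $\supp\Phi(u'-a')\leq u-a$. Both are equalities, because $\Phi u'=\Lambda^*u$ has the same support as $\Lambda^*\rho=\rho$. Thus $Y'\in\mathcal Z$ and $\sigma(Y')=Y=kY'$.

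\emph{Step 2: the subalgebras form finitely many $K$-orbits.}
This is a standard rigidity argument. Up to isomorphism, there are finitely many Euclidean Jordan algebras $J$ of dimension at most $N$. The embeddings $J\to V$ form a semialgebraic set, whose Zariski tangent vectors are derivations from $J$ to $V$. By Jacobson's theorem~\cite{Jac51}, a derivation of a semisimple subalgebra into $V$ extends to an inner derivation of $V$, that is, to an element of $\kl$. So each $K$-orbit is open in the set of embeddings, which has finitely many connected components.

\emph{Step 3: counting dimensions.}
All the sets and maps above are semialgebraic. Let $\mathcal O$ be an orbit of subalgebras. For $Y'\in\mathcal O$, the set $\{k\mid kY'=\sigma(Y')\}$ is empty or is a coset of the stabilizer of $Y'$. The union of these sets over $Y'\in\mathcal O\cap\mathcal Z$ therefore has dimension at most
\[
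\dim(\mathcal O\cap\mathcal Z)+\dim K-\dim\mathcal O .
\]
If the proposition fails, then $\mathcal O\cap\mathcal Z$ has nonempty interior in $\mathcal O$ for some $\mathcal O$. Hence there are nonzero orthogonal idempotents $a,b$ such that $\ip{\Phi ka}{\Phi kb}=0$ for $k$ in a nonempty open subset of $K$, and by analyticity for all $k$.

By positivity and transitivity, $\Phi$ then sends every frame to $n$ mutually orthogonal elements of $V_+$ of trace one, that is, to a frame. So $\Phi$ preserves spectra. It is thus an orthogonal automorphism of $\Omega$, and so is $\Psi$, a contradiction.
\end{proof}

\section{APPLICATION TO ERGODIC EIGENPROBLEMS}

\subsection{Ergodicity Conditions}

By analogy with~\cite{Hoc16}, we call $f\in\F$ \emph{ergodic} if $gf$ has an eigenvector for every $g\in G$. The map $f^-(x)=f(x^{-1})^{-1}$ also belongs to $\F$; on the orthant, it corresponds to exchanging the players. For an idempotent $a$, we write $f(a)$ for the decreasing limit of $f(a+\varepsilon e)$ as $\varepsilon\downarrow0$.

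\begin{theorem}\label{thm:ergodic}
Let $\Omega$ be an irreducible symmetric cone of rank $n\geq3$ and let $f\in\F$. The following are equivalent:
\begin{enumerate}
\item $f$ is ergodic;
\item for every $k\in K$, all the slice spaces of $kf$ are bounded;
\item there are no nonzero orthogonal idempotents $a,b$ with $\rk f(a)\geq\rk a$ and $\rk f^-(b)\geq\rk b$.
\end{enumerate}
\end{theorem}

\begin{proof}
For idempotents $a,a',b,b'$, with $a,b$ nonzero, we have
\begin{align}
\sup_{x\in\Omega}\frac{\M(a'/f(x))}{\M(a/x)}<\infty&\iff a'\leq\supp f(a),\label{eq:E1}\\
\sup_{x\in\Omega}\frac{\ip{f(x)}{b'}}{\ip{x}{b}}<\infty&\iff b'\leq\supp f^-(b).\label{eq:E2}
\end{align}
For the direct implication in~\eqref{eq:E1}, take $x=a+\varepsilon e$. For the converse, note that $a\leq tx$ implies $f(a)\leq tf(x)$. The numbers $\M(b/x^{-1})$ and $\ip{x}{b}$ are the largest eigenvalue and the trace of $P(x^{1/2})b$. They are within a factor $n$ of each other, so~\eqref{eq:E2} is~\eqref{eq:E1} for $f^-$.

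Suppose that $gf$ has an obstruction $(p,q)$. Up to a change of $c$, we may replace $p$ and $q$ by their supports $a$ and $b$. Since $(gf)^-=(g^*)^{-1}f^-$ and $G$ preserves the rank, \eqref{eq:E1} and~\eqref{eq:E2} show that $(a,b)$ violates (iii). By Theorem~\ref{thm:slices}, (iii) therefore implies (i) and (ii).

Conversely, let $(a,b)$ violate (iii). Choose idempotents $a'\leq\supp f(a)$ and $b'\leq\supp f^-(b)$ of the same ranks as $a$ and $b$. Taking $x=a+\varepsilon e$ in~\eqref{eq:E2} gives $\ip{f(a)}{b'}=0$, so $a'$ and $b'$ are orthogonal. There is thus $k\in K$ with $ka'=a$ and $kb'=b$. Then $(a,b)$ is an obstruction for $kf$, with some constant $c$, and (ii) fails.

The self-adjoint map $g_t=P(e+(t-1)a)\in G$ multiplies $a$ by $t^2$ and fixes $b$. By~\eqref{eq:obstruction}, an eigenvalue of $g_tkf$ satisfies $t^2/c\leq\lambda\leq c$. Taking $t>c$ shows that (i) fails too.
\end{proof}

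\begin{example}
Let $\Phi\in\F$ be linear and increase the rank of every nonzero singular element of $V_+$. This is the indecomposability condition of operator scaling~\cite{Gur04}. Then every $f\in\F$ with $f\geq\Phi$ is ergodic. Indeed, by~\eqref{eq:E2}, $f^-(b)$ is orthogonal to $\Phi(e-b)$, so $\rk f^-(b)<\rk b$ for $b\neq0,e$.
\end{example}

\begin{example}
In contrast with the orthant, the slice spaces of $f$ alone do not decide ergodicity. On real symmetric matrices, let $f(X)=Q\operatorname{diag}(X)Q^\top$, where $Q$ is a rotation with no zero entry and $\operatorname{diag}(X)$ is the diagonal part of $X$. The linear map $f^2$ sends $V_+\setminus\{0\}$ into $\Omega$, so $f$ has no obstruction and its slice spaces are bounded. However, $a=\operatorname{diag}(1,0,\dots,0)$ and $b=e-a$ violate (iii).
\end{example}

\subsection{Generic Uniqueness and Convergence}

We say that $f\in\F$ is \emph{primitive} if it has an eigenvector $x$ and there is $\theta<1$ such that $d(f^j(y),x)=O(\theta^j)$ for every $y\in\Omega$. The eigenvector is then unique up to scaling.

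\begin{theorem}\label{thm:main}
Let $\Omega$ be an irreducible symmetric cone of rank $n\geq3$, and let $f\in\F$ with $f\notin\Aut(\Omega)$. Let $\mathcal E$ be the set of $g\in G$ such that $gf$ has an eigenvector. Then $gf$ is primitive for Haar-almost every $g\in\mathcal E$. Moreover, the elements $g$ for which $gf$ is primitive form a dense subset of $\mathcal E$ of positive measure.
\end{theorem}

\begin{proof}
Define $\Pi:(0,\infty)\times\Omega_1\times K\to G$ by
\[
\Pi(\lambda,x,k)=\lambda\,P(x^{1/2})\,k\,P(f(x)^{-1/2}).
\]
We have $gf(x)=\lambda x$ if, and only if, $g=\Pi(\lambda,x,k)$ for some $k$. So the image of $\Pi$ is $\mathcal E$. The map $\Pi$ is locally Lipschitz between manifolds of the same dimension $N+\dim K$, hence it sends null sets to null sets.

By the theorem of Rademacher, Theorem~\ref{thm:rigidity} and homogeneity, for almost every $x\in\Omega_1$ the map
\[
\Psi_x=P(f(x)^{-1/2})\,Df(x)\,P(x^{1/2})
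\]
exists and is not an automorphism. It is positive and fixes $e$. By Proposition~\ref{prop:gap} and Fubini's theorem, for almost every $(\lambda,x,k)$ the spectral radius of $k\Psi_x$ on $V/\R e$ is less than one.

Take such a triple, let $g=\Pi(\lambda,x,k)$, and let $F$ be the self-map of $\Omega_1$ obtained by normalizing $gf$. It fixes $x$. Since $D(gf)(x)=\lambda P(x^{1/2})k\Psi_xP(x^{1/2})^{-1}$, the derivative $DF(x)$ is conjugate to the map induced by $k\Psi_x$ on $V/\R e$. So there are $l\geq1$ and $R>0$ such that
\[
d(F^l(y),x)\leq\tfrac12\,d(y,x)\qquad\text{whenever }d(y,x)\leq R .
\]
This local estimate becomes global by nonexpansiveness, as in~\cite{AGN16}. If $d(y,x)>R$, let $y'$ be the point at distance $R$ from $x$ on a geodesic from $x$ to $y$. Then $d(F^l(y),x)\leq d(y,y')+R/2=d(y,x)-R/2$. Hence $gf$ is primitive.

This proves the first assertion. Density follows from the continuity of $\Pi$. Finally, for $g$ as above and $g'$ close to $g$, the map $(g'f)^l$ preserves the closed ball of center $x$ and radius $R$. So $g'f$ has a bounded orbit, and $g'\in\mathcal E$. Thus $\mathcal E$ has nonempty interior, and positive measure.
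\end{proof}

\begin{corollary}
On an irreducible symmetric cone of rank $n\geq3$, if $f\in\F$ is ergodic, then $gf$ is primitive for almost every $g\in G$.
\end{corollary}

\begin{proof}
An automorphism violates condition (iii) of Theorem~\ref{thm:ergodic}. So Theorem~\ref{thm:main} applies, with $\mathcal E=G$.
\end{proof}

\begin{remark}\label{rem:sharp}
The hypotheses of Theorem~\ref{thm:main} cannot be dropped. If $f$ is an automorphism, each $gf$ is an isometry and is not primitive. The theorem also fails on all the other symmetric cones of dimension at least two, that is, on products and on Lorentz cones.

On a product $\Omega'\times\Omega''$ with units $e',e''$ and normalized traces $\tau',\tau''$, take
\[
f(x,y)=\big(\tau''(y)\,e',\ \min(\tau'(x),2\tau''(y))\,e''\big).
\]
For $g$ near $I$, the map $gf$ acts on the ratio $s=\tau'(x)/\tau''(y)$ by $s\mapsto\gamma/\min(s,2)$, with $\gamma$ near $1$. It has an eigenvector and also rays of period two.

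On the Lorentz cone $\{(t,y)\in\R\times\R^m\mid t>|y|\}$, $m\geq2$, take $f(t,y)=(t,|y_1|,y_2,\dots,y_m)$. This map is an automorphism on each side of $\{y_1=0\}$, with opposite orientations. So, for suitable $g$ and $x$, the map $gf$ coincides near $x$ with the automorphism that fixes $x$ and acts as $-I$ on $V/\R x$. The fixed ray persists under small changes of $g$, and $gf$ remains an isometry near it.
\end{remark}

\subsection{Convex Maps}

A map $f\in\F$ is \emph{convex} if $f(x+y)\leq f(x)+f(y)$. For such maps, existence requires no ergodicity assumption.

\begin{theorem}\label{thm:convex}
Let $\Omega$ be an irreducible symmetric cone of rank $n\geq3$, and let $f\in\F$ be convex with $f\notin\Aut(\Omega)$. Then $gf$ is primitive for Haar-almost every $g\in G$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:slices} and~\ref{thm:main}, it suffices to show that $gf$ has no obstruction for almost every $g$.

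Let $\Psi_1,\Psi_2,\dots$ be the derivatives of $f$ along a dense sequence of points of differentiability. By convexity and homogeneity, $\ip{f(x)}{q}=\sup_j\ip{\Psi_jx}{q}$ for $q\in V_+$ and $x\in\Omega$. The same holds when $x$ is an idempotent, because $\Psi_je\leq f(e)$. Put $\Psi=\sum_j2^{-j}\Psi_j$. Then $\Psi\leq f$, $\Psi e\in\Omega$, and $\supp\Psi a=\supp f(a)$ for every idempotent $a$.

The map $\Psi$ is not an automorphism. Otherwise, each $\Psi^{-1}\Psi_j$ would be a positive map dominated by $2^jI$, so every primitive idempotent would be one of its eigenvectors. These idempotents form a connected spanning set. Each $\Psi_j$, and therefore $f$, would then be a multiple of $\Psi$. After multiplying $f$ on the left by an element of $G$, we may assume that $\Psi e=e$.

Suppose that $gf$ has an obstruction $(a,b)$, which we may take to consist of idempotents. Then $g\Psi$ preserves the face orthogonal to $b$, and $a\leq\supp g\Psi a$ by~\eqref{eq:E1}. The supports of $(g\Psi)^ja$ increase within that face. They stabilize at an idempotent $u$, of rank $r$ with $0<r<n$, such that $g$ maps the face of $\Psi u$ onto the face of $u$. In particular $\rk\Psi u=r$.

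Let $\mathcal J_r$ be the manifold of idempotents of rank $r$, which is a $K$-orbit. For a given $u$, the preceding condition confines $g$ to a coset of codimension $\dim\mathcal J_r$ in $G$. As in Step~3 of the proof of Proposition~\ref{prop:gap}, these $g$ form a null set unless $\rk\Psi u=r$ on a nonempty open subset of $\mathcal J_r$.

In the latter case, $\rk\Psi u\leq r$ on all of $\mathcal J_r$ by analyticity. Since $0\leq\Psi u\leq e$, we get $\tr\Psi u\leq r$. But the mean of $u$ over $\mathcal J_r$ is $(r/n)e$, so the mean of $\tr\Psi u$ is $r$. Hence $\Psi u$ is an idempotent for every $u\in\mathcal J_r$.

The quadratic form $\tr(\Psi(x^2)-(\Psi x)^2)$ is nonnegative by~\eqref{eq:kadison}. It vanishes on $\mathcal J_r$, which spans $V$, so it is zero. Using~\eqref{eq:kadison} again, $\Psi$ preserves squares. A unital endomorphism of the simple algebra $V$ is an automorphism, and this is a contradiction.
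\end{proof}

\end{document}
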